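# A short proof of strong convergence for a split equality variational inequality algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boikanyo and Zegeye proved strong convergence of an anchored projection algorithm for split equality variational inequality problems with uniformly continuous, sequentially weakly continuous, pseudomonotone mappings. We give a short, self-contained proof of their theorem. The underlying spaces are uniformly convex and uniformly smooth and have strongly monotone duality mappings, a property which their step-size conditions presuppose. We also correct a misprint in the update rule. The proof rests on one recursive inequality and on weak lower semicontinuity of the distance to the anchor. It needs no preliminary bound on the iterates and no discussion of whether the errors decrease.

**Mathematics Subject Classification (2010):** 47J20, 47J25, 65K15, 90C25.

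**Keywords:** Split equality problem, variational inequality, pseudomonotone mapping, Halpern iteration, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $T:C\to E^*$. The variational inequality problem asks for a point of
$$VI(C,T)=\{p\in C:\langle z-p,Tp\rangle\ge 0\ \text{ for all } z\in C\}.$$
Two such problems can be coupled by bounded linear mappings $A$ and $B$ with values in a common space. This gives the split equality variational inequality problem (SEVIP):
$$\text{find } (x,y)\in VI(C,T)\times VI(D,S)\ \text{ with } Ax=By. \tag{1.1}$$
The case $B=I$ in Hilbert spaces is the split problem of Censor, Gibali and Reich [7].

Boikanyo and Zegeye [5] proposed an algorithm for (1.1) with three ingredients: a gradient step for the coupling, a line search and separating half-space of the kind used in [10, 13], and a Halpern step towards a fixed anchor. Their main result, [5, Theorem 3.7], says that under Assumptions 1 and 2 below the iterates converge strongly to the generalized projection of the anchor onto the solution set.

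Their proof first bounds the iterates. It then estimates a duality pairing and applies the lemmas of Xu [16] and Maingé [11] in two separate cases. Weak cluster points are identified by perturbing a test point along normalized values of $T$, as in [6, 15]. The closest general result we know is the Halpern theorem of Aoyama, Kimura and Kohsaka [2, Theorem 4.1]. Its proof uses the same two lemmas, and an application to (1.1) would still require the analysis of the individual steps. The case distinction can be moved into a lemma on real sequences, as in [12] or [3, Lemma 3.1], but that lemma must then be proved.

Our purpose is to remove these stages. The theorem remains that of [5], and the proof is shorter for two main reasons.

1. We treat the Halpern step by an identity whose remainder involves the distance from the new iterate to the anchor. At any unfavourable index this distance is automatically bounded, and minimality of the projection excludes infinitely many such indices. This replaces the boundedness lemma, the separate proof of asymptotic regularity, the estimate of the pairing and Maingé's lemma.
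2. We identify weak limits by testing at one fixed point of a segment. This replaces the perturbation argument and its auxiliary sequences.

Several ingredients are known. The three-point identity is from [8], and Lemma 2.2(a) is Minty's lemma in its pseudomonotone form [9]. The separation estimate (3.3) follows [5, 10, 13], and the last lines of the main proof are the elementary argument behind Xu's lemma. Comparing distances to the anchor by weak lower semicontinuity is familiar from Haugazeau-type methods [4]. Dividing the residual by the Halpern parameter is a device we recall from work on split feasibility problems, such as [17]. Everything we need is proved below, apart from the textbook facts at the start of Section 2.

## 2. Preliminaries

In this section $E$ is a reflexive, strictly convex and smooth real Banach space. We write $\rightharpoonup$ for weak convergence and use the following standard facts [1, 14].

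The normalized duality mapping $J:E\to E^*$ is a bijection and is the Gâteaux derivative of $\frac12\|\cdot\|^2$. If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The function $\phi(\cdot,y)$ is nonnegative, convex and continuous, hence weakly lower semicontinuous. On a nonempty closed convex set $Q$ it has a unique minimizer $\Pi_Qy$, the generalized projection of $y$, and
$$\langle p-\Pi_Qy,\ J\Pi_Qy-Jy\rangle\ge0\qquad(p\in Q). \tag{2.1}$$

Expanding the definition of $\phi$ gives the three-point identity
$$\phi(p,x)=\phi(p,w)+\phi(w,x)+2\langle p-w,Jw-Jx\rangle . \tag{2.2}$$
We call $J$ *strongly monotone with constant $\xi>0$* if
$$\langle x-y,Jx-Jy\rangle\ge\xi\|x-y\|^2\qquad(x,y\in E). \tag{2.3}$$

**Lemma 2.1.** *Assume (2.3), and let $a,x,y\in E$.*

(a) $\phi(x,y)\ge\xi\|x-y\|^2$.

(b) *If $Q$ is closed and convex, $p\in Q$, $\zeta\in E^*$ and $w=\Pi_QJ^{-1}(Jx-\zeta)$, then*
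$$\phi(p,w)\le\phi(p,x)-\xi\|x-w\|^2+2\langle p-w,\zeta\rangle .$$

(c) *If $\alpha\in(0,1)$ and $Jw=\alpha Ja+(1-\alpha)Jx$, then for every $p\in E$,*
$$\phi(p,w)=\alpha\,[\phi(p,a)-\phi(w,a)]+(1-\alpha)\,[\phi(p,x)-\phi(w,x)].$$

*Proof.* (a) By (2.3),
$$\phi(x,y)=2\int_0^1\langle x-y,\ J(y+t(x-y))-Jy\rangle\,dt\ge2\xi\|x-y\|^2\int_0^1t\,dt .$$

(b) By (2.1), $\langle p-w,Jw-Jx\rangle\ge-\langle p-w,\zeta\rangle$. Insert this and (a) into (2.2).

(c) Write (2.2) for $a$ and for $x$, and add the two identities with weights $\alpha$ and $1-\alpha$. The pairings cancel. $\square$

A mapping $T:C\to E^*$ is *pseudomonotone* if, for $x,y\in C$, the inequality $\langle y-x,Tx\rangle\ge0$ implies $\langle y-x,Ty\rangle\ge0$. It is *sequentially weakly continuous* if $u_n\rightharpoonup x$ in $C$ implies $Tu_n\rightharpoonup Tx$.

**Lemma 2.2.** *Let $C\subseteq E$ be nonempty, closed and convex, and let $T:C\to E^*$ be continuous and pseudomonotone.*

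(a) *$VI(C,T)=\{p\in C:\langle w-p,Tw\rangle\ge0\text{ for all }w\in C\}$. In particular, this set is closed and convex.*

(b) *Let $(u_n)\subset C$, $u_n\rightharpoonup x$ and $Tu_n\rightharpoonup Tx$. If*
$$\liminf_{n\to\infty}\,\langle z-u_n,Tu_n\rangle\ge0\quad\text{for all } z\in C, \tag{2.4}$$
*then $x\in VI(C,T)$.*

*Proof.* Let $x\in C\setminus VI(C,T)$, and choose $z\in C$ with $\langle z-x,Tx\rangle<0$. By continuity, for small $t\in(0,1)$ the point $w=x+t(z-x)\in C$ satisfies
$$\langle w-x,Tw\rangle<0\qquad\text{and}\qquad\langle z-w,Tx\rangle<0 .$$
The first inequality proves the inclusion $\supseteq$ in (a). The opposite inclusion is immediate from pseudomonotonicity.

In (b), $x\in C$ because $C$ is weakly closed. If $x\notin VI(C,T)$, take $z$ and $w$ as above. For large $n$ we have $\langle w-u_n,Tw\rangle<0$, and therefore $\langle w-u_n,Tu_n\rangle<0$ by pseudomonotonicity. Hence
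$$\langle z-u_n,Tu_n\rangle<\langle z-w,Tu_n\rangle\to\langle z-w,Tx\rangle<0,$$
contrary to (2.4). $\square$

## 3. Main results

We keep the labels of [5].

**Assumption 1.**

- (A1) $E_1,E_2$ are uniformly convex and uniformly smooth real Banach spaces, with duality mappings $J_1,J_2$, and $E_3$ is any real Banach space.
- (A2) $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded and linear.
- (A3) $C\subseteq E_1$ and $D\subseteq E_2$ are nonempty, closed and convex.
- (A4) $T:C\to E_1^*$ and $S:D\to E_2^*$ are pseudomonotone, sequentially weakly continuous, and uniformly continuous on bounded sets.
- (A5) The solution set $\Gamma$ of (1.1) is nonempty.

**Assumption 2.**

- (B1) $J_1,J_2$ are strongly monotone with constants $\xi_1,\xi_2>0$, and $\xi=\min\{\xi_1,\xi_2\}$.
- (B2) $l\in(0,1)$, $\mu>0$ and $0<\lambda<\xi/\mu$.
- (B3) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
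- (B4) With $\eta_n$ as in Step 1 below, $\gamma_n\ge\gamma>0$ and
$$2\gamma_n\big(\|A^*\eta_n\|^2+\|B^*\eta_n\|^2\big)\le\xi\|Ax_n-By_n\|^2 .$$

**Algorithm 3.1.** Fix $x_0,u\in E_1$ and $y_0,v\in E_2$. For $n\ge0$, carry out the following steps.

**Step 1.** Take any $\eta_n\in E_3^*$ with $\langle Ax_n-By_n,\eta_n\rangle=\|Ax_n-By_n\|^2=\|\eta_n\|^2$, and set
$$u_n=\Pi_CJ_1^{-1}(J_1x_n-\gamma_nA^*\eta_n),\qquad v_n=\Pi_DJ_2^{-1}(J_2y_n+\gamma_nB^*\eta_n).$$

**Step 2.** Set
$$z_n=\Pi_CJ_1^{-1}(J_1u_n-\lambda Tu_n),\qquad w_n=\Pi_DJ_2^{-1}(J_2v_n-\lambda Sv_n),$$
and put $r_n=u_n-z_n$, $s_n=v_n-w_n$.

**Step 3.** Let $\tau_n$ and $\kappa_n$ be the largest numbers in $\{1,l,l^2,\dots\}$ for which $f_n=u_n-\tau_nr_n$ and $g_n=v_n-\kappa_ns_n$ satisfy
$$\langle r_n,Tu_n-Tf_n\rangle\le\mu\|r_n\|^2,\qquad\langle s_n,Sv_n-Sg_n\rangle\le\mu\|s_n\|^2. \tag{3.1}$$

**Step 4.** Let
$$C_n=\{x\in C:\langle x-f_n,Tf_n\rangle\le0\},\qquad D_n=\{y\in D:\langle y-g_n,Sg_n\rangle\le0\}.$$
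With $\bar u_n=\Pi_{C_n}u_n$ and $\bar v_n=\Pi_{D_n}v_n$, set
$$x_{n+1}=J_1^{-1}\big(\alpha_nJ_1u+(1-\alpha_n)J_1\bar u_n\big),\qquad y_{n+1}=J_2^{-1}\big(\alpha_nJ_2v+(1-\alpha_n)J_2\bar v_n\big).$$

Two comments on the formulation in [5] are needed.

- Step 4 appears there with $\Pi_{C_n}u$ and $\Pi_{D_n}v$. This is a misprint: the proof in [5] uses $\Pi_{C_n}u_n$ and $\Pi_{D_n}v_n$ throughout, as we do.
- Condition (B1) of [5] takes $\xi_1,\xi_2$ from a lemma asserting (2.3) in every reflexive smooth space. Such constants do not always exist. Conditions (B2) and (B4) are expressed through them, so their existence is part of the hypotheses, and we have stated it explicitly.

Section 5 shows that the theorem would be false without either clarification. In all other respects, our hypotheses are implied by those of [5].

**Lemma 3.1.** *Under Assumptions 1 and 2, the algorithm is well defined, and $\Gamma$ is a closed convex subset of $C_n\times D_n$ for every $n$.*

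*Proof.* The first search in (3.1) stops at once if $r_n=0$. Otherwise it stops because $T$ is continuous. Since $f_n\in[u_n,z_n]\subseteq C$, Lemma 2.2(a) shows that the closed convex set $C_n$ contains $VI(C,T)\neq\emptyset$. The same reasoning applies to $S$. Finally, $\Gamma$ is closed and convex by Lemma 2.2(a) and (A2). $\square$

**Lemma 3.2.** *Let Assumptions 1 and 2 hold. If $u_n\rightharpoonup x$ and $u_n-\bar u_n\to0$ along a subsequence, then $x\in VI(C,T)$. The same statement holds for $v_n$, $\bar v_n$ and $VI(D,S)$.*

*Proof.* By symmetry it suffices to treat $T$. All indices below belong to the subsequence. Note that $T$ is bounded on bounded convex subsets of $C$: divide each segment issuing from one fixed point into a fixed large number of equal parts, and use uniform continuity.

By (2.1),
$$\lambda\langle z-z_n,Tu_n\rangle\ge\langle z-z_n,J_1u_n-J_1z_n\rangle\qquad(z\in C). \tag{3.2}$$
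The choice $z=u_n$ gives $\lambda\langle r_n,Tu_n\rangle\ge\xi\|r_n\|^2$, so $(r_n)$ is bounded. Thus all $u_n$ and $z_n$ lie in a bounded convex set $K\subseteq C$. Let $M=\sup_K\|T\|$, let $\omega$ be the modulus of continuity of $T$ on $K$, and let $c=\xi/\lambda-\mu>0$.

By (3.1), $\langle r_n,Tf_n\rangle\ge c\|r_n\|^2$. Since $\bar u_n\in C_n$, it follows that
$$c\,\tau_n\|r_n\|^2\le\langle u_n-f_n,Tf_n\rangle\le\langle u_n-\bar u_n,Tf_n\rangle\le M\|u_n-\bar u_n\|\to0. \tag{3.3}$$
As $\tau_n\le1$, we get $\rho_n:=\tau_n\|r_n\|\to0$. Either $\tau_n=1$, or the step $\tau_n/l\le1$ was rejected in (3.1), in which case $\mu\|r_n\|<\omega(\rho_n/l)$. Therefore
$$\|r_n\|\le\rho_n+\mu^{-1}\omega(\rho_n/l)\to0 .$$
Consequently $J_1u_n-J_1z_n\to0$ and $\langle r_n,Tu_n\rangle\to0$, so (3.2) yields (2.4). By (A4) and Lemma 2.2(b), $x\in VI(C,T)$. $\square$

Give $E=E_1\times E_2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. This space is reflexive, strictly convex and smooth, and its duality mapping $(J_1,J_2)$ satisfies (2.3). Its function $\phi$ is the sum of those of the factors, so projections onto product sets act coordinatewise. The projection $\Pi_\Gamma$ is taken in this space.

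**Theorem 3.3** (Boikanyo and Zegeye [5, Theorem 3.7]). *Under (A1)–(A5) and (B1)–(B4), the sequence $((x_n,y_n))$ of Algorithm 3.1 converges strongly to $\Pi_\Gamma(u,v)$.*

*Proof.* Write
$$\mathbf x_n=(x_n,y_n),\qquad\mathbf u_n=(u_n,v_n),\qquad\bar{\mathbf u}_n=(\bar u_n,\bar v_n),\qquad L(x,y)=Ax-By .$$
Let $\psi=\phi(\cdot,(u,v))$, let $\mathbf p=\Pi_\Gamma(u,v)$ be the minimizer of $\psi$ on $\Gamma$, and put $\Theta_n=\phi(\mathbf p,\mathbf x_n)$.

Step 1 reads $\mathbf u_n=\Pi_{C\times D}J^{-1}(J\mathbf x_n-\zeta_n)$, where $\zeta_n=\gamma_n(A^*\eta_n,-B^*\eta_n)$. Since $L\mathbf p=0$, we have $\langle\mathbf p-\mathbf x_n,\zeta_n\rangle=-\gamma_n\|L\mathbf x_n\|^2$. By (B4), $\frac2\xi\|\zeta_n\|^2\le\gamma_n\|L\mathbf x_n\|^2$. Young's inequality therefore gives
$$2\langle\mathbf p-\mathbf u_n,\zeta_n\rangle\le-2\gamma_n\|L\mathbf x_n\|^2+\tfrac\xi2\|\mathbf x_n-\mathbf u_n\|^2+\tfrac2\xi\|\zeta_n\|^2\le\tfrac\xi2\|\mathbf x_n-\mathbf u_n\|^2-\gamma\|L\mathbf x_n\|^2 .$$
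Apply Lemma 2.1(b) to $C\times D$, then to $C_n\times D_n$ with $\zeta=0$, and finally apply Lemma 2.1(c) and (a). We obtain
$$\begin{aligned}
\phi(\mathbf p,\mathbf u_n)&\le\Theta_n-\gamma\|L\mathbf x_n\|^2-\tfrac\xi2\|\mathbf x_n-\mathbf u_n\|^2,\\
\phi(\mathbf p,\bar{\mathbf u}_n)&\le\phi(\mathbf p,\mathbf u_n)-\xi\|\mathbf u_n-\bar{\mathbf u}_n\|^2,\\
\Theta_{n+1}&\le\alpha_n\big[\psi(\mathbf p)-\psi(\mathbf x_{n+1})\big]+(1-\alpha_n)\big[\phi(\mathbf p,\bar{\mathbf u}_n)-\xi\|\bar{\mathbf u}_n-\mathbf x_{n+1}\|^2\big].
\end{aligned}$$
Together these give
$$\Theta_{n+1}\le(1-\alpha_n)\Theta_n+\alpha_n\big[\psi(\mathbf p)-b_n\big],\qquad b_n=\psi(\mathbf x_{n+1})+\frac{1-\alpha_n}{\alpha_n}\,d_n, \tag{3.4}$$
where
$$d_n=\gamma\|L\mathbf x_n\|^2+\tfrac\xi2\|\mathbf x_n-\mathbf u_n\|^2+\xi\|\mathbf u_n-\bar{\mathbf u}_n\|^2+\xi\|\bar{\mathbf u}_n-\mathbf x_{n+1}\|^2 .$$

Fix $\varepsilon>0$. We claim that $b_n\ge\psi(\mathbf p)-\varepsilon$ for all large $n$. Suppose not. Both terms of $b_n$ are nonnegative, so along a subsequence
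$$\psi(\mathbf x_{n+1})<\psi(\mathbf p)-\varepsilon\qquad\text{and}\qquad d_n\le\frac{\alpha_n}{1-\alpha_n}\,\psi(\mathbf p)\to0 .$$
By Lemma 2.1(a), these points $\mathbf x_{n+1}$ are bounded. Passing to a further subsequence, we have $\mathbf x_{n+1}\rightharpoonup\mathbf q$, and weak lower semicontinuity gives $\psi(\mathbf q)\le\psi(\mathbf p)-\varepsilon$. Since $d_n\to0$, along the same indices
$$\mathbf x_n\rightharpoonup\mathbf q,\qquad L\mathbf x_n\to0,\qquad\mathbf u_n\rightharpoonup\mathbf q,\qquad\mathbf u_n-\bar{\mathbf u}_n\to0 .$$
The first two limits give $L\mathbf q=0$. By Lemma 3.2, the last two give $\mathbf q\in VI(C,T)\times VI(D,S)$. Thus $\mathbf q\in\Gamma$, which contradicts the minimality of $\mathbf p$ and proves the claim.

By (3.4), there is now an $N$ such that $\Theta_{n+1}-\varepsilon\le(1-\alpha_n)(\Theta_n-\varepsilon)$ for all $n\ge N$. Since $\sum\alpha_n=\infty$,
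$$\Theta_{n+1}-\varepsilon\le(\Theta_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k)\to0 .$$
As $\varepsilon$ was arbitrary, $\Theta_n\to0$. By Lemma 2.1(a), $\mathbf x_n\to\mathbf p$. $\square$

The two corollaries drawn in [5] also follow.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, the choice $u=0$, $v=0$ gives strong convergence to the element of $\Gamma$ of least norm.*

*Proof.* In this case $\psi=\|\cdot\|^2$. $\square$

**Corollary 3.5.** *Theorem 3.3 remains true if (A4) is replaced by the assumption that $T$ and $S$ are monotone and uniformly continuous on bounded sets.*

*Proof.* Monotone mappings are pseudomonotone, and weak continuity was used only to pass from (2.4) to $x\in VI(C,T)$. For monotone $T$ and $z\in C$, (2.4) gives
$$\langle z-x,Tz\rangle=\lim_n\,\langle z-u_n,Tz\rangle\ge\liminf_n\,\langle z-u_n,Tu_n\rangle\ge0,$$
so Lemma 2.2(a) applies. The same holds for $S$. $\square$

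## 4. Applications

The problems considered in [5, Section 4] are special cases of (1.1). In each case below, provided that Assumptions 1 and 2 hold for the indicated data, Algorithm 3.1 converges strongly to the generalized projection of $(u,v)$ onto the solution set.

- **Split equality zeros.** If $C=E_1$ and $D=E_2$, the problem is to solve $Tx=0$, $Sy=0$ and $Ax=By$.
- **Common solutions.** If $E_1=E_2=E_3$ and $A=B=I$, then $\Gamma$ consists of the pairs $(x,x)$ with $x\in VI(C,T)\cap VI(D,S)$. When $C$ and $D$ are the whole space, these $x$ are the common zeros of $T$ and $S$.
- **Split variational inequalities.** If $E_2=E_3$ and $B=I$, one seeks $x\in VI(C,T)$ with $Ax\in VI(D,S)$. This includes the split zero point problem.
- **Split feasibility.** If $T=0$ and $S=0$, one seeks $x\in C$ and $y\in D$ with $Ax=By$. For $B=I$ this means $x\in C$ and $Ax\in D$.

## 5. Examples

These examples justify the two comments after Algorithm 3.1. They play no part in the proof.

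**Example 5.1.** Let $E_1=E_2=E_3=C=D=\mathbb R$, $A=B=I$, $T=S=0$, $u=0$ and $v=1$. Then $C_n=D_n=\mathbb R$. If Step 4 projected $u$ and $v$ in place of $u_n$ and $v_n$, every iterate after the initial one would equal $(0,1)\notin\Gamma$.

**Example 5.2.** Let $E_1=\mathbb R^2$ with the $\ell^4$ norm, a uniformly convex and uniformly smooth space. For $x=(1,t)$ and $y=(1,-t)$,
$$\langle x-y,J_1x-J_1y\rangle\le4t^4,\qquad\|x-y\|^2=4t^2 .$$
Hence (2.3) fails for every $\xi>0$. Moreover, no positive number used in place of $\xi$ makes the theorem true in this space.

To see this, fix $\xi>0$ and take
$$E_2=E_3=D=\mathbb R,\quad C=E_1,\quad T=0,\quad S=0,\quad A(s,t)=t,\quad B=0 .$$
Let $u=(1,0)$, $v=y_0=0$ and $x_0=J_1^{-1}(1,1)$. Then $(u,v)\in\Gamma$, so the asserted limit of $(x_n)$ is $u$. Since $J_1^{-1}(1,\sigma)=(1+|\sigma|^{4/3})^{1/2}(1,\sigma^{1/3})$, the algorithm gives $J_1x_n=(1,\sigma_n)$, where $\sigma_0=1$ and
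$$\sigma_{n+1}=(1-\alpha_n)\Big(\sigma_n-\gamma_n(1+|\sigma_n|^{4/3})^{1/2}\sigma_n^{1/3}\Big).$$
Condition (B4) permits any $\gamma_n\in[\xi/4,\xi/2]$, and we choose it at each step so that $\sigma_{n+1}\ne0$. If $x_n\to u$, then $\sigma_n\to0$, while the recursion forces $|\sigma_{n+1}/\sigma_n|\to\infty$. This is impossible.

## 6. Conclusion

Under Assumptions 1 and 2, the convergence theorem of [5] follows from the single inequality (3.4). The line search and pseudomonotonicity serve only to keep the solutions in $C_n\times D_n$ and to identify weak limits. Boundedness and vanishing residuals are needed only along a hypothetical unfavourable subsequence, where the definition of $b_n$ supplies both.
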